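# An all-or-nothing law for nearest neighbor-based concept drift detection in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many concept drift detectors reduce two windows of a data stream to a $k$-nearest neighbor graph and then compute a statistic of that graph. Existing theory evaluates such statistics one at a time, so it cannot say how much evidence of drift the graph itself contains. This paper determines the best asymptotic power of all detectors built on the graph. The setting is a drift in the mean of $n$ isotropic Gaussian instances in dimension $d$, with cosine neighbors and $\log^4 n\le k,d\le\sqrt n$. The result has three parts. First, when $k\ll d/\log^5 n$, we find the exact power envelope, which holds even for detectors that see the distances to the neighbors. Second, the classical count of edges between the windows attains this envelope, so no other use of the graph improves on it. Third, when $k\gg d$, a spectral detector on the unweighted graph has the minimax power of the raw data. A polylogarithmic change in $k$ therefore moves the smallest detectable drift from above $n^{-1/4}$ to order $d^{1/4}n^{-1/2}$. The envelope is proved by repeated Gaussian integration by parts along motions of the data that preserve every neighbor distance.

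*Keywords:* concept drift, nearest neighbor graph, two-sample test, power envelope, phase transition

## 1. Introduction

Sensors, mailboxes and markets produce data whose distribution does not stay fixed. A model fitted to old data can therefore fail without warning, a phenomenon called concept drift [11]. A common safeguard is to compare a recent window of the stream with an older one.

A distribution-based detector makes this comparison in three stages: it reduces the windows to a data model, computes a statistic, and calibrates it [16]. Information discarded in the first stage cannot be regained. The NN-DVI detector of Liu, Lu, Liu and Zhang [16] takes the $k$-nearest neighbor graph of the pooled windows as its data model. Its authors ask how $k$ controls the information in this model and propose a heuristic index for it. They also suggest that the model explains why their detector keeps its power when stationary dimensions are added. Two gaps stand in the way of answering their question.

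1) Power has been analyzed only for particular statistics. When a statistic is inefficient, it is not known whether the statistic or the graph is responsible.

2) It is not known how $k$ must grow with the dimension for the graph to retain the evidence of drift, or how much is lost when $k$ is smaller.

This paper closes both gaps for Gaussian windows with means $\pm\mu$, apart from a polylogarithmic range of $k$. Let $\Phi$ be the standard normal distribution function, $\alpha\in(0,1)$ the false alarm level, and $z_\alpha=\Phi^{-1}(1-\alpha)$.

- If $k\log^5n/d\to0$, no detector based on the graph and its edge lengths has asymptotic power above
$$\Phi\Big(|\mu|^2\sqrt{nk\log(n/k)/d}-z_\alpha\Big).$$
There is no restriction on its form or running time (Theorem 1).
- The edge count of Schilling [20] and Henze [13] attains this bound (Theorem 2). Shared neighbors, long paths, eigenvectors and edge lengths add nothing.
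- If $k/d\to\infty$, a spectral detector has asymptotic power $\Phi\big(n|\mu|^2/\sqrt{2d}-z_\alpha\big)$, the minimax power of the raw data (Theorem 3).

The change between the regimes is abrupt. For polylogarithmic $d$, the detection limit is $n^{-1/2+o(1)}$ on one side and $n^{-1/4+o(1)}$ on the other.

Section 2 states the problem and reviews earlier work. Section 3 collects the tools. Section 4 proves the envelope and its attainment. Section 5 treats large neighborhoods, and Section 6 concludes.

## 2. Literature Review

### 2.1. Problem Description: Drift Detection from Nearest Neighbors

**Definition 1.** (*Drift model*) The window labels $Y_1,\dots,Y_n$ are independent fair signs. Given the labels, the instances $X_i\sim N(Y_i\mu,I_d)$ are independent. There is no drift when $\mu=0$. Instances are scaled to $x_i=X_i/|X_i|$ before neighbors are found. Thus the neighbors of $i$ are the $k$ indices $j\ne i$ with the largest cosines $s_{ij}=\langle x_i,x_j\rangle$. We set $A_{ij}=1$ if $j$ is a neighbor of $i$, and $A_{ij}=0$ otherwise.

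**Definition 2.** (*$k$-neighbor detector*) The *record* consists of the labels, the matrix $A$, the cosines $s_{ij}$ with $A_{ij}=1$, and the lengths $|X_i|$. A *$k$-neighbor detector* is any measurable function of the record with values in $[0,1]$, read as the probability of an alarm. A sequence of detectors has *level $\alpha$* if its alarm probability at $\mu=0$ has upper limit at most $\alpha$.

NN-DVI applied to the scaled instances is one such detector. The record is invariant under rotations, so we take $\mu=\varepsilon e_1$ with $\varepsilon=|\mu|$. Limits are as $n\to\infty$, and unless stated otherwise
$$\log^4n\le k,d\le\sqrt n. \tag{1}$$

### 2.2. Nearest Neighbor-based Two-Sample Tests

Friedman and Rafsky [10] compared two samples by counting the edges that join them in a spanning tree. Schilling [20] and Henze [13] used the neighbor graph. Later statistics include generalized edge counts [8], sequential scans [6] and the regional discrepancies of [16].

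Bhattacharya showed that, for fixed $k$ and $d$, the edge count has zero Pitman efficiency [3], and found its detection threshold [4]. Recent work treats growing $k$ [1] and the effect of dimension on the components of generalized edge counts [7]. These results concern specified statistics. They do not bound the power of an arbitrary function of the graph.

### 2.3. Information in High-Dimensional Geometric Graphs

A random geometric graph becomes indistinguishable from an Erdős–Rényi graph in sufficiently high dimension [5, 17]. That comparison cannot give Theorem 1, because triangles distinguish the two whenever $d\ll k^3$, where $k$ is the mean degree [17].

Mao and Zhang [18] showed by rate–distortion theory that the latent inner products cannot be recovered when $d\gtrsim k\log(n/k)$. This is the closest earlier impossibility result. However, even a slowly vanishing fraction of the geometry could permit detection near the rate $n^{-1/2}$, and Theorem 1 has to exclude this.

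On the positive side, Li and Schramm [15] proved that spectral embedding recovers the latent vectors of Gaussian mixture threshold graphs when the degree exceeds the dimension by logarithmic factors. Section 5 adapts their idea to neighbor graphs and to exact testing power. The main new argument is in Section 4.

## 3. Preliminary

We write $|\cdot|$ for the Euclidean norm of an array, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|v\|_2=(\mathbf E|v|^2)^{1/2}$. The array of all partial derivatives of order $r$ is $\nabla^r$. The constants $c,C>0$ may change from line to line.

**Definition 3.** [19] (*Gaussian divergence*) Let $z$ be a standard Gaussian vector. For a smooth field $v=(v_a)$, whose components may be vectors, put $\delta v=\sum_a(z_av_a-\partial_av_a)$.

Suppose that $v$ and its derivatives grow at most polynomially. Then $\mathbf E[f\,\delta v]=\mathbf E\sum_av_a\partial_af$ for Lipschitz $f$, and $\|\delta v\|_2^2\le\|v\|_2^2+\|\nabla v\|_2^2$ [19, Section 1.3]. Applying $\partial_a\delta v=v_a+\delta(\partial_av)$ repeatedly gives
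$$\|\nabla^r\delta v\|_2\le\|\nabla^{r+1}v\|_2+\|\nabla^rv\|_2+r\|\nabla^{r-1}v\|_2. \tag{2}$$

**Fact 1.** [21, Corollary 5.35] For $r\le m$, the singular values of an $r\times m$ standard Gaussian matrix lie within $\sqrt r+t$ of $\sqrt m$, except with probability at most $2e^{-t^2/2}$.

**Fact 2.** (Rudelson's inequality [21, Theorem 5.48]) For at most $n$ i.i.d. vectors $v_j$,
$$\mathbf E\Big\|\sum_jv_j\otimes v_j\Big\|\le C\Big(n\|\mathbf E\,v_1\otimes v_1\|+\log n\cdot\mathbf E\max_j|v_j|^2\Big).$$
The bound does not involve the dimension, so it extends by projection to separable Hilbert spaces.

**Definition 4.** (*Quadratic detector*) Let $B$ be a symmetric matrix with zero diagonal, computed from $A$. The quadratic detector raises an alarm if $Y^\top BY$ exceeds its $(1-\alpha)$-quantile under independent fair labels, with $B$ held fixed.

Its false alarm probability is at most $\alpha$ for every $n$, whatever distribution the two windows share.

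**Lemma 1.** *Let $t_i=\mathbf E[Y_i\mid X]=\tanh\langle\mu,X_i\rangle$. Suppose that $\max_i|t_i|$ and $(\|B\|+|Bt|)/\|B\|_F$ tend to zero in probability, and that $t^\top Bt\ge(h-o_P(1))\sqrt2\|B\|_F$. Then the power of the quadratic detector is at least $\Phi(h-z_\alpha)-o(1)$.*

**Proof.** Given $X$, the labels are independent. Write
$$Y^\top BY=(Y-t)^\top B(Y-t)+2\langle Bt,Y-t\rangle+t^\top Bt.$$
A quadratic form with zero diagonal in independent, standardized, uniformly bounded variables is asymptotically normal if its operator norm is negligible against its Frobenius norm [9]. So the first term, divided by $\sqrt2\|B\|_F$, tends to $N(0,1)$. The second has conditional variance at most $4|Bt|^2$. The same limit theorem with $t=0$ shows that the critical value is $(z_\alpha+o_P(1))\sqrt2\|B\|_F$. ∎

## 4. The Power Envelope of Nearest Neighbor-based Detection

Throughout this section, $\varepsilon\le1$ and
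$$k\log^5n/d\to0. \tag{3}$$

The proof has four parts. Section 4.1 replaces the record by a smoother and more informative one. Section 4.2 constructs motions that push an instance in the drift direction without changing that record. Section 4.3 integrates by parts along these motions about $\log n$ times, which gives a formula for the derivative of any power function. Section 4.4 integrates the formula.

Representing a score by a Gaussian divergence is an established technique [12]. The gain of a second factor $\varepsilon$ is modelled on the behavior of Stein kernels [14]. The new steps are the construction of the motions and their iteration.

### 4.1. Modelling the Record by Large Inner Products

Put $m=d-1$ and write $X_i=(\xi_i,Z_i)$, where $\xi=\varepsilon Y+g$. Here $g\in\mathbb R^n$ and $Z\in\mathbb R^{n\times m}$ are standard Gaussian, and $Y,g,Z$ are independent. Let
$$V=Z/\sqrt m,\qquad\Gamma=VV^\top-I,\qquad w_{ij}=\langle Z_i,Z_j\rangle/\sqrt m .$$
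Define $\tau$ by $1-\Phi(\tau)=k/n$, so that $\tau^2\sim2\log(n/k)\asymp\log n$. Write $\tau_u=\tau+u/\tau$.

**Definition 5.** (*Profile*) A profile is a smooth function $\Psi:\mathbb R\to[0,1]$ with $|\Psi^{(a)}|\le C^a(a!)^2$ for all $a$, which equals $0$ on $(-\infty,-b]$ and $1$ on $[-3\eta,\infty)$ for some $b>3\eta>0$. Its *energy* is
$$\Theta=\int\big((\Psi^2)'(u)\big)^2e^{-u}\,du.$$

There are profiles with energy arbitrarily close to $1$. Indeed, the energy of
$$\big(\min\{1,e^{(u+4\eta)/2}\}-\eta\big)_+/(1-\eta)$$
tends to $\int_{-\infty}^0e^u\,du=1$ as $\eta\to0$. Convolving with a narrow normalized copy of the bump $e^{-1/(1-u^2)}\mathbf 1\{|u|<1\}$ supplies the derivative bounds and changes the energy arbitrarily little. We fix a profile, and constants may depend on it.

We use one Gaussian calculation. Let $w$ be centered normal with variance $1+o(\tau^{-2})$. By Mills' ratio, the density of $u=\tau(w-\tau)$ is
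$$(1+o(1))\tfrac kn e^{-u}\ \text{ locally uniformly, and at most }\ C\tfrac kn e^{-u/2}\ \text{ for }u\ge-b-1. \tag{4}$$

**Definition 6.** (*Regular configurations*) Let $\Delta=\lceil3e^{b+1}k\rceil$ and $\gamma=9\sqrt{\Delta\log n/m}=o(\log^{-2}n)$. Let $\mathcal G$ be the set of $Z$ with the following properties.

1. For every $i$, fewer than $\Delta$ indices $j\ne i$ have $w_{ij}\ge\tau_{-b-1}$, and at least $k$ have $w_{ij}\ge\tau_{-\eta}$.
2. Every principal submatrix $\Gamma_J$ with $|J|\le\Delta$ has $\|\Gamma_J\|\le\gamma$.

Let $\mathcal E$ be the event that $Z\in\mathcal G$ and $\max_i|\xi_i|\le\log n-1$.

**Definition 7.** (*Enlarged record*) Fix a smooth function $\chi$ that vanishes on $(-\infty,0]$ and is strictly increasing on $[0,\infty)$. The enlarged record $\mathcal R$ consists of $Y$, all $|X_i|^2$, and all $\chi(\langle X_i,X_j\rangle/\sqrt m-\tau_{-2\eta})$ with $i\ne j$.

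**Lemma 2.** *We have $\mathbf P(Z\notin\mathcal G)\le e^{-c\log^4n}$ and $\mathbf P(\mathcal E^c)\le e^{-c\log^2n}$. On $\mathcal E$, if $A_{ij}=1$, then $\sqrt m\,s_{ij}$, $\langle X_i,X_j\rangle/\sqrt m$ and $w_{ij}$ all exceed $\tau_{-2\eta}$. Consequently, on $\mathcal E$, all in-degrees are at most $\Delta$ and the record is a function of $\mathcal R$.*

**Proof.** For property 2, apply Fact 1 with $t=2\sqrt{\Delta\log n}$ to the at most $n^\Delta$ sets of size $\Delta$.

Next condition on a value of $Z_i$ with $\big||Z_i|^2/m-1\big|\le\gamma$. The $w_{ij}$, $j\neq i$, are then independent $N(0,|Z_i|^2/m)$. By (4), the counts in property 1 are binomial with means $(1+o(1))e^{b+1}k$ and $(1+o(1))e^\eta k$. Chernoff's bound and $k\ge\log^4n$ give the first estimate. The Gaussian tail of $\xi_i$ gives the second.

By (1) and (3), $m/\log^9n\to\infty$. Hence, whenever $\max_i|\xi_i|\le\log n$,
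$$\big|\langle X_i,X_j\rangle/\sqrt m-w_{ij}\big|\le\log^2n/\sqrt m=o(1/\tau). \tag{5}$$
On $\mathcal E$ we also have $|X_i||X_j|/m=1+o(\tau^{-2})$. So at least $k$ indices $j$ satisfy $\sqrt m\,s_{ij}\ge\tau_{-\eta}-o(1/\tau)$, and therefore every neighbor of $i$ does. The other two quantities obey a bound of the same form.

Thus $\mathcal R$ reveals the cosine of every neighbor, and the neighbors of $i$ are given by its $k$ largest revealed cosines. The in-degree bound follows from property 1. ∎

### 4.2. Motions that Preserve the Record

Suppose that $i$ has one neighbor $j$. Raising $\xi_i$ at unit speed changes $\langle X_i,X_j\rangle$ at speed $\xi_j$. Moving $Z_i$ with the small velocity $-\xi_jZ_j/|Z_j|^2$ cancels this change. We now perform this cancellation for all neighbors at once, in a way that is smooth in $Z$.

Let $\psi(w)=\Psi(\tau(w-\tau))$. Let $P_i$ be the $n\times n$ diagonal matrix with entry $1$ in position $i$ and $\psi(w_{ij})$ in each position $j\ne i$. Let $\mathcal G_r$ be the set of points within Euclidean distance $r/n$ of $\mathcal G$. At each point of $\mathcal G_4$, the set
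$$J_i=\{i\}\cup\{j\neq i:w_{ij}\ge\tau_{-b}\}$$
has at most $\Delta$ elements, and $\|\Gamma_{J_i}\|\le2\gamma$. So the $m\times n$ matrix
$$\widetilde U_i=V^\top P_i(I+P_i\Gamma P_i)^{-1}P_i$$
is well defined there.

Let $\theta(Z)$ be the convolution of the indicator of $\mathcal G_3$ with a product of normalized copies of the above bump, each of width $n^{-2}$. Then $\theta=1$ on $\mathcal G_2$, its support is a compact subset of $\mathcal G_4$, and its partial derivatives of order $a$ are at most $(Cn^2)^a(a!)^2$. Put $U_i=\theta\widetilde U_i$, extended by zero.

**Definition 8.** (*Preserving motion*) The motion of instance $i$ is the vector field
$$D_i=\partial_{\xi_i}-m^{-1/2}\langle U_i\xi,\nabla_{Z_i}\rangle .$$

**Lemma 3.** *If $Z\in\mathcal G_2$ and $\max_j|\xi_j|\le\log n$, then $D_i\mathcal R=0$.*

**Proof.** Write $P=P_i$ and $Q=(I+P\Gamma P)^{-1}$. Since $VV^\top=I+\Gamma$,
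$$PVU_i=(P^2+P\Gamma P)QP=P+(P^2-I)QP .$$
If $P_{jj}=1$, row $j$ of this identity gives $(VU_i\xi)_j=\xi_j$. The velocity $(1,-U_i\xi/\sqrt m)$ of $X_i$ is then orthogonal to $X_j$, so $D_i\langle X_i,X_j\rangle=0$. This includes $j=i$.

If $P_{jj}<1$, then $w_{ij}<\tau_{-3\eta}$. By (5), the corresponding entry of $\mathcal R$ vanishes near the point. No other entry depends on $X_i$. ∎

For a matrix-valued function $M$ of $Z$, define at each point
$$[M]_a=\sup_{|v|=1}|\nabla^a(Mv)|,\qquad \mathcal N(M)=\sum_{a=0}^{n}\frac{\rho^a}{(a!)^2}[M]_a ,$$
where $v$ is a constant vector and $\rho=c_0/\tau$ for a small constant $c_0$. The product rule gives $[MM']_a\le\sum_j\binom aj[M]_j[M']_{a-j}$. Hence $\mathcal N(MM')\le\mathcal N(M)\mathcal N(M')$.

**Lemma 4.** *If $c_0$ is small enough, then uniformly on $\mathcal G_4$ and in $i$,*
$$\mathcal N(\widetilde U_i)\le13,\qquad\mathcal N(\widetilde U_i-V^\top P_i^2)=o(1).$$
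*In particular, on $\mathcal G$, for $a\le n$ and $Y\in[-1,1]^n$,*
$$\max\{|\nabla^aU_i|,\ |\nabla^a(U_iY)|\}\le13\sqrt\Delta\,\rho^{-a}(a!)^2 . \tag{6}$$

**Proof.** Fix the point and put $J=J_i$. The entries of $P_i$ outside $J$ vanish near the point. We may therefore restrict $V$ to its rows in $J$, and $\Gamma$ and $P=P_i$ to $J\times J$.

We have $[V^\top]_0\le2$ and $[V^\top]_1=1$, and higher derivatives vanish. So $\mathcal N(V^\top)\le3$. Also $[V]_1\le\sqrt{\Delta/m}$, and for a unit vector $v$,
$$|V\,\nabla(V^\top v)|^2=\|V\|_F^2/m\le4\Delta/m .$$
It follows that $[\Gamma]_1\le4\sqrt{\Delta/m}$ and $[\Gamma]_2\le2\sqrt{\Delta/m}$. Since $\Gamma$ is quadratic and $[\Gamma]_0\le2\gamma$, we get $\mathcal N(\Gamma)=o(1)$.

Next, $[P]_a=\max_j|\nabla^aP_{jj}|$. The function $w_{ij}$ is quadratic, with $|\nabla w_{ij}|\le2$ and $|\nabla^2w_{ij}|\le2$. The chain rule expresses $\nabla^a\psi(w_{ij})$ as a sum over partitions of $a$ positions into singletons and pairs. There are at most $2^aa!/(a-l)!$ partitions with $l$ pairs. Each contributes a tensor of norm at most $(2C\tau)^{a-l}((a-l)!)^2$. Thus $[P]_a\le(C'\tau)^a(a!)^2$, and $\mathcal N(P)\le2$ for small $c_0$.

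Therefore $\mathcal N(P\Gamma P)=o(1)$. The identity $Q=I-P\Gamma PQ$ gives $\mathcal N(Q-I)=o(1)$, and the first two assertions follow. For (6), note that only the columns in $J$ contribute, and $|Y_J|\le\sqrt\Delta$. ∎

### 4.3. Accumulating the Motions

**Definition 9.** (*Transfer operator*) For a smooth function $y(Z)\in\mathbb R^n$, put
$$(Ly)_j=m^{-1/2}\sum_i\delta_i(y_iU_ie_j),$$
where $\delta_i$ is the Gaussian divergence in $Z_i$. Set
$$\ell_*=\lceil\log n\rceil,\qquad q=120\rho^{-1}\sqrt{\Delta/m},\qquad S=\sum_{\ell=1}^{\ell_*}\langle L^\ell Y,Y\rangle .$$

We have $q\asymp\sqrt{k\log n/d}$, so (3) says that $q\ell_*^2\to0$. The variable $S$ is a function of $(Y,Z)$, so its law does not depend on $\varepsilon$.

**Lemma 5.** *For each fixed $Y\in[-1,1]^n$ and $r+\ell\le\ell_*$,*
$$\|\nabla^rL^\ell Y\|_2\le\sqrt n\,q^\ell\rho^{-r}((r+\ell)!)^2 . \tag{7}$$
*For $1\le\ell\le\ell_*$, also $\|\langle L^\ell Y,Y\rangle\|_2\le\sqrt n\,q^\ell(\ell!)^2$.*

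**Proof.** We first dispose of the complement of $\mathcal G$. An entry of $\nabla^rL^\ell Y$ is a sum of at most $n^{C(r+\ell)}$ products. Each product contains at most $\ell$ coordinates of $Z$ and $\ell$ entries of the $U_i$, differentiated at most $r+\ell$ times in total. By Lemma 4 and the bounds on $\theta$, every array in this proof is therefore at most $e^{C\log^2n}$ everywhere. By Lemma 2, the complement of $\mathcal G$ contributes at most $e^{-c\log^4n}$ to its $L^2$ norm. This is negligible against the right side of (7), which is at least $e^{-C\log^2n}$.

We use induction on $\ell$. The case $\ell=0$ is immediate. Let $y=L^\ell Y$ and $v=(y_iU_i)_i$, so that $Ly=m^{-1/2}\delta v$. For $r+\ell\le\ell_*$, the product rule, (6) and the induction hypothesis give
$$\|\mathbf 1_{\mathcal G}\nabla^rv\|_2\le13\sqrt{n\Delta}\,q^\ell\rho^{-r}\sum_{a=0}^r\binom ra(a!)^2((r-a+\ell)!)^2 .$$
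The sum is at most $((r+\ell)!)^2\sum_a\binom ra^{-1}\le3((r+\ell)!)^2$. Hence
$$\|\nabla^rv\|_2\le40\sqrt{n\Delta}\,q^\ell\rho^{-r}((r+\ell)!)^2 .$$
Since $\rho\le1$, inequality (2) now gives, for $r+\ell+1\le\ell_*$,
$$\|\nabla^rLy\|_2\le120\sqrt{n\Delta/m}\;q^\ell\rho^{-r-1}((r+\ell+1)!)^2 .$$
This is (7) for $\ell+1$.

Finally, $\langle Ly,Y\rangle=m^{-1/2}\delta\big((y_iU_iY)_i\big)$. The same calculation, using the second bound in (6), proves the last assertion. ∎

Define the Lipschitz cutoff
$$\zeta=\big(1-n\operatorname{dist}(Z,\mathcal G)\big)_+\cdot\min\big\{1,(\log n-\max_i|\xi_i|)_+\big\}.$$
It equals $1$ on $\mathcal E$, and Lemma 3 applies on its support.

**Lemma 6.** *Let $F$ be smooth with values in $[0,1]$, let $f=\zeta F(\mathcal R)$, and let $\beta(\varepsilon)=\mathbf E_\varepsilon f$. For large $n$, uniformly in $F$ and $\varepsilon\in[0,1]$,*
$$\big|\beta'(\varepsilon)-\varepsilon\,\mathbf E_\varepsilon[fS]\big|\le2n^{-1/2}.$$

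**Proof.** We fix $Y$ and average over it at the end. Differentiating the Gaussian density gives $\beta'(\varepsilon)=\mathbf E[f\langle Y,g\rangle]$.

Let $y=L^\ell Y$ with $\ell<\ell_*$. This is a function of $Z$ alone, and $\|y\|_2\le\sqrt n$ by Lemma 5. The function $f$ is Lipschitz with compact support. Integrating by parts in $g$ and in $Z$ gives
$$\mathbf E\sum_iy_iD_if=\mathbf E[f\langle y,g\rangle]-\mathbf E[f\langle Ly,\xi\rangle].$$
By Lemma 3, $D_if=F(\mathcal R)D_i\zeta$ almost everywhere, so no derivative of $F$ appears. This quantity is at most $n^C$ in absolute value and vanishes almost everywhere on $\mathcal E$. The left side is therefore $O(e^{-c\log^2n})$. Substituting $\xi=g+\varepsilon Y$ yields
$$\mathbf E[f\langle L^\ell Y,g\rangle]=\mathbf E[f\langle L^{\ell+1}Y,g\rangle]+\varepsilon\,\mathbf E[f\langle L^{\ell+1}Y,Y\rangle]+O(e^{-c\log^2n}).$$
Sum over $0\le\ell<\ell_*$. Because $g$ is independent of $Z$, the remaining term satisfies
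$$|\mathbf E[f\langle L^{\ell_*}Y,g\rangle]|\le\|L^{\ell_*}Y\|_2\le\sqrt n\,(q\ell_*^2)^{\ell_*}\le n^{-1/2}.\qquad∎$$

**Lemma 7.** *Let $\sigma^2=2\Theta nk\tau^2/m$. Then $S/\sigma$ is bounded in $L^2$ and tends in law to $N(0,1)$.*

**Proof.** We have $\sigma\asymp\sqrt n\,q$. By Lemma 5 and $q\ell_*^2\to0$, the term $\ell=1$ has $L^2$ norm $O(\sigma)$. The other terms together have norm $O(\sqrt n\,q^2)=o(\sigma)$.

In the first term, $m^{-1/2}\delta((Y_iU_iY)_i)$, replace $U_i$ by $V^\top P_i^2$. By (2) and Lemma 4, the error has $L^2$ norm $o(\rho^{-1}\sqrt{n\Delta/m})=o(\sigma)$. Here the complement of $\mathcal G$ is negligible, because the fields and their gradients are at most $n^C(1+|Z|)^C$. With $\varphi=\psi^2$, the resulting expression is
$$\frac1m\sum_i(|Z_i|^2-m)+\frac1{\sqrt m}\sum_{i\ne j}Y_iY_j\Big(w_{ij}\varphi(w_{ij})-\varphi'(w_{ij})\frac{|Z_j|^2}m\Big).$$
The first sum has mean zero and variance $2n/m=o(\sigma^2)$. On $\mathcal G$, replacing $|Z_j|^2/m$ by $1$ causes an error with conditional second moment $O(n\Delta\tau^2\gamma^2/m)=o(\sigma^2)$. Therefore
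$$S=m^{-1/2}Y^\top BY+o_P(\sigma),$$
where $B$ has zero diagonal, $B_{ij}=\Lambda(w_{ij})$, and $\Lambda(w)=w\varphi(w)-\varphi'(w)$.

Condition on $Z_1$, discarding the negligible event $\big||Z_1|^2/m-1\big|>\gamma$. By (4) and dominated convergence, $\mathbf E\Lambda(w_{12})^4=O(k\tau^4/n)$ and
$$\mathbf E\Lambda(w_{12})^2\sim\frac{k\tau^2}n\int\big(\Psi^2-(\Psi^2)'\big)^2e^{-u}\,du=\frac{k\tau^2}n\,\Theta .$$
The last equality holds because $(\Psi^4e^{-u})'$ integrates to zero.

Entries of $B$ on disjoint pairs are independent. So $\operatorname{Var}\|B\|_F^2\le Cn^3\,\mathbf E\Lambda(w_{12})^4=O(n^2k\tau^4)$, and hence $\|B\|_F^2=(1+o_P(1))\Theta nk\tau^2$. Also $\max_{i\ne j}|w_{ij}|=O_P(\tau)$, and on $\mathcal G$ each row of $B$ has at most $\Delta$ nonzero entries. Thus $\|B\|=O_P(k\tau)=o_P(\|B\|_F)$. The limit theorem used in Lemma 1 completes the proof. ∎

### 4.4. The Envelope and a Detector that Attains It

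**Theorem 1.** *Assume (1) and (3), and suppose that*
$$|\mu_n|^2\sqrt{nk\log(n/k)/d}\to h\in[0,\infty).$$
*Then every sequence of $k$-neighbor detectors of level $\alpha$ has power at most $\Phi(h-z_\alpha)+o(1)$ at $\mu_n$.*

**Proof.** Put $\varepsilon_n=|\mu_n|$. Then $\varepsilon_n\to0$ and $\sigma\varepsilon_n^2/2\to h\sqrt\Theta$.

By Lemma 2, the detector agrees on $\mathcal E$ with a measurable function of $\mathcal R$. Approximate this function within $1/n$ in $L^1(\mathbf P_0+\mathbf P_{\varepsilon_n})$ by a smooth $F$ with values in $[0,1]$. In the notation of Lemma 6, $\beta(0)\le\alpha+o(1)$, and the power is $\beta(\varepsilon_n)+o(1)$.

By Lemma 7, $S/\sigma$ can be coupled with a standard normal variable $G$ so that $\mathbf E|S/\sigma-G|=o(1)$. This holds uniformly in $\varepsilon$, since the law of $S$ does not depend on $\varepsilon$. Among variables $f\in[0,1]$ of mean $\beta$, the expectation $\mathbf E[fG]$ is largest when $f$ indicates an upper tail of $G$. Its value is then $\mathcal I(\beta)=\Phi'(\Phi^{-1}(\beta))$. Lemma 6 therefore gives
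$$\beta'(\varepsilon)\le\varepsilon\sigma\big(\mathcal I(\beta(\varepsilon))+o(1)\big)+2n^{-1/2}. \tag{8}$$

Fix $\alpha<\beta_0<\beta_1<1$, and suppose that $\beta(\varepsilon_n)\ge\beta_1$ for infinitely many $n$. For such large $n$, there is a subinterval of $[0,\varepsilon_n]$ on which $\beta$ passes from $\beta_0$ to $\beta_1$ and stays between them. On it, $\mathcal I(\beta)$ is bounded away from zero. Divide (8) by $\mathcal I(\beta)$ and integrate, using $(\Phi^{-1})'=1/\mathcal I$. In the limit,
$$\Phi^{-1}(\beta_1)-\Phi^{-1}(\beta_0)\le h\sqrt\Theta .$$
Letting $\beta_0\downarrow\alpha$ shows that the upper limit of the power is at most $\Phi(h\sqrt\Theta-z_\alpha)$. The detector does not depend on the profile, so we may let $\Theta\to1$. ∎

The *edge count detector* is the quadratic detector with $B=A+A^\top$. Its statistic equals $2nk$ minus four times the number of directed edges between the windows, so it is the test of [13, 20].

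**Theorem 2.** *Under the assumptions of Theorem 1, the power of the edge count detector tends to $\Phi(h-z_\alpha)$.*

**Proof.** By Theorem 1, it suffices to verify the conditions of Lemma 1. We have $\varepsilon^4=O(d/(nk\log n))$ and $2nk\le\|B\|_F^2\le4nk$. On $\mathcal E$, $\|B\|\le k+\Delta$ and $\max_i|t_i|\le\varepsilon\log n\to0$. Also $|Bt|^2=O_P(nk^2\varepsilon^2)=o_P(nk)$, because $kd\le n$. It remains to bound $t^\top Bt$ from below.

*The mean.* Since $t^\top Bt=\mathbf E[Y^\top BY\mid X]$, its mean is $2\sum_{i,j}\mathbf E[A_{ij}Y_iY_j]$. Fix $i$ and condition on $x_i$ and $(s_{ij})_{j\ne i}$. This determines the neighbors of $i$ and leaves the labels independent.

Let $a=\langle x_i,e_1\rangle$. Let $R$ be the length of a standard Gaussian vector in $\mathbb R^d$, and put $M(u)=\mathbf E\tanh(\varepsilon Ru)$. Given its label $y$, a scaled instance has density $e^{-\varepsilon^2/2}\mathbf E_R\,e^{y\varepsilon R\langle x,e_1\rangle}$ relative to the uniform law. Under the uniform law, given $\langle x,x_i\rangle=s$, the coordinate $\langle x,e_1\rangle$ equals $as+W$ with $W$ symmetric. Hence
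$$\mathbf E[Y_j\mid x_i,s_{ij}=s]=\frac{\mathbf E_R[\sinh(\varepsilon Ras)\,\omega(R)]}{\mathbf E_R[\cosh(\varepsilon Ras)\,\omega(R)]},\qquad\omega(R)=\mathbf E_W\cosh(\varepsilon RW).$$
This is an average of $\tanh(\varepsilon Ras)$ with a weight that is nondecreasing in $R$. It therefore has the sign of $as$ and modulus at least $M(|as|)$. Likewise, $\mathbf E[Y_i\mid x_i]$ has the sign of $a$ and modulus at least $M(|a|)$.

By Lemma 2, all neighbors of $i$ have $s_{ij}\ge s_*:=\tau_{-2\eta}/\sqrt m$, except with probability $e^{-c\log^2n}$. When they do, each neighbor contributes at least $M(|a|)M(|a|s_*)$. Since $\varepsilon\to0$, $R/\sqrt d\to1$ in $L^2$, and $\sqrt d\,a$ tends to $N(0,1)$, Fatou's lemma gives
$$\mathbf E[M(|a|)M(|a|s_*)]\ge(1-o(1))\varepsilon^2s_*.$$
As $s_*\sim\sqrt{2\log(n/k)/d}$, we obtain $\mathbf E[t^\top Bt]\ge(h-o(1))\sqrt{8nk}$.

*The variance.* Resampling $X_i$ changes the terms on edges at $i$. It also changes at most one further edge for each instance that gains or loses $i$ as a neighbor. If both configurations lie in $\mathcal E$, then $t^\top Bt$ changes by at most $Ck\varepsilon^2\log^2n$. The Efron–Stein inequality gives
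$$\operatorname{Var}(t^\top Bt)\le Cnk^2\varepsilon^4\log^4n+o(1)=o(nk).$$
Thus $t^\top Bt\ge(h-o_P(1))\sqrt2\|B\|_F$, as required. ∎

**Corollary 1.** *Let $1\le k\le\log^4n$, $d\le\sqrt n$ and $d/\log^9n\to\infty$. If $|\mu_n|=O(n^{-1/4})$, every sequence of $k$-neighbor detectors of level $\alpha$ has power at most $\alpha+o(1)$.*

**Proof.** The record for $k$ is a function of the record for $\lceil\log^4n\rceil$. Theorem 1 applies to the latter with $h=0$. ∎

**Remark.** Lemmas 2–6 hold for any fixed vector $Y\in[-1,1]^n$, and Lemma 5 gives $\|S\|_2\le C\sqrt n\,q$. Integrating Lemma 6 shows that the power exceeds the false alarm probability by at most $C|\mu|^2\sqrt{nk\log n/d}+o(1)$. Reading $i$ as time, this covers sudden and gradual drifts along one direction, even when their time course is known.

## 5. Neighborhood Size for Lossless Detection

Once $k$ exceeds the dimension, the eigenvectors of the graph recover the coordinates up to a rotation. They can then be used in place of the raw data.

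**Definition 10.** (*Spectral detector*) Let $\Pi$ be the orthogonal projection onto eigenvectors for the $d$ largest eigenvalues of
$$\bar A=\tfrac12(A+A^\top)-\tfrac kn\mathbf 1\mathbf 1^\top.$$
The spectral detector is the quadratic detector with $B=\Pi-\operatorname{diag}(\Pi)$.

Let $x$ be the $n\times d$ matrix with rows $x_i$, and let $\Pi_0$ project onto its column space.

**Lemma 8.** *Assume (1), $k/d\to\infty$ and $\mu=0$. Then $\|\Pi-\Pi_0\|$ and $\|\Pi_0-\frac dnxx^\top\|$ tend to zero in probability.*

**Proof.** By Fact 1, all $|X_i|/\sqrt d$ and all singular values of $X/\sqrt n$ are uniformly $1+o_P(1)$. This gives the second assertion.

Put $p=k/n$, choose $s_0$ with $\mathbf P(s_{12}\ge s_0)=p$, and let $A^0_{ij}=\mathbf 1\{i\ne j,\ s_{ij}\ge s_0\}$. Consider also the two thresholds with tail probabilities $p(1\pm5\sqrt{\log n/k})$. By Chernoff's bound, with probability tending to one, the $k$th largest cosine of every row lies between them, and every row has $O(\sqrt{k\log n})$ cosines between them. The matrix $A-A^0$ is supported on this symmetric set of pairs. Hence $\|A-A^0\|=O_P(\sqrt{k\log n})$.

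By the Funk–Hecke and Laplace formulas [2, Chapter 2], the kernel $\mathbf 1\{\langle u,v\rangle\ge s_0\}$ acts on spherical harmonics of degree $\ell$ with eigenvalue $p\,\mathbf E[Q_\ell(s_{12})\mid s_{12}\ge s_0]$. Here
$$Q_\ell(s)=\mathbf E\big(s+\mathrm i\sqrt{1-s^2}\,W\big)^\ell ,$$
and $W$ is a coordinate of a uniform unit vector in $\mathbb R^{d-1}$. Thus $Q_1(s)=s$, and $|Q_\ell(s)|\le s^2+1/(d-1)$ for $\ell\ge2$.

Put $\lambda=\mathbf E[s_{12}\mid s_{12}\ge s_0]$. The usual bounds on spherical caps give $\lambda\asymp\sqrt{\log n/d}$ and $\mathbf E[s_{12}^2\mid s_{12}\ge s_0]\le C\log n/d$. Therefore
$$\mathbf 1\{\langle u,v\rangle\ge s_0\}=p+p\lambda d\langle u,v\rangle+K(u,v), \tag{9}$$
where the operator with kernel $K$ has norm at most $Cp\log n/d$, and $\int K(u,v)^2du\le p$.

Let $H$ have entries $K(x_i,x_j)$ off the diagonal and zeros on it. For $J\subseteq\{1,\dots,n\}$, let $H^J$ keep only the entries with $i\in J$ and $j\notin J$. Then $H$ is four times the average of $H^J$ over all $J$.

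Given $(x_j)_{j\notin J}$, the rows of $H^J$ indexed by $J$ are i.i.d. Their second moment matrix $\Sigma$ is the Gram matrix of the functions $K(\cdot,x_j)$, $j\notin J$. Fact 2 applied to these functions gives
$$\mathbf E\|\Sigma\|\le C\big(n(p\log n/d)^2+p\log n\big).$$
By (9), Chernoff's bound and $\mathbf E\max_{i\ne j}s_{ij}^2\le C\log n/d$, the largest squared row norm of $H$ has expectation at most $C(k+k^2\log^2n/n)\le Ck$. Applying Fact 2 to the rows and averaging over $J$ gives
$$\mathbf E\|H\|\le C\big(k\log n/d+\sqrt{k\log n}\big)=o(k\lambda).$$

Finally, (9) says that $A^0-p\mathbf 1\mathbf 1^\top=k\lambda\frac dnxx^\top+H-(p+p\lambda d)I$. Since $\sqrt{k\log n}$ and $p+p\lambda d$ are $o(k\lambda)$, we obtain $\|\bar A/(k\lambda)-\Pi_0\|=o_P(1)$. The projection $\Pi_0$ has rank $d$ and spectral gap one, so the Davis–Kahan theorem gives $\|\Pi-\Pi_0\|=o_P(1)$. ∎

**Theorem 3.** *Assume (1) and $k/d\to\infty$, and suppose that $n|\mu_n|^2/\sqrt{2d}\to h\in[0,\infty)$. Then the power of the spectral detector tends to $\Phi(h-z_\alpha)$. No level-$\alpha$ test of the raw data $(X,Y)$ has larger asymptotic power simultaneously for all directions of $\mu_n$.*

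**Proof.** Averaged over directions, the likelihood ratio of the raw data is increasing in $|\sum_iY_iX_i|^2/n$. This variable is chi-squared with $d$ degrees of freedom and noncentrality $n\varepsilon^2$. By the Neyman–Pearson lemma and the normal approximation, the average power of any level-$\alpha$ test is at most $\Phi(h-z_\alpha)+o(1)$. This proves the second assertion. It also bounds the power of the spectral detector, which does not depend on the direction.

The chi-squared divergence of the unlabelled sample $X$ from its law without drift is $\cosh^n(\varepsilon^2)-1=O(d/n)$. So Lemma 8 remains true under $\mu_n$. It gives $\max_i\Pi_{ii}=o_P(1)$, and hence
$$\|B-\Pi_0\|=o_P(1),\qquad\|B\|_F^2=d-\sum_i\Pi_{ii}^2=(1+o_P(1))d .$$
Uniformly in $i$, we have $t_i=(1+o_P(1))\varepsilon\sqrt d\,\langle x_i,e_1\rangle=o_P(1)$. The vector $xe_1$ lies in the range of $\Pi_0$ and has squared length $(1+o_P(1))n/d$. Therefore $t^\top Bt=(1+o_P(1))n\varepsilon^2$ and $|Bt|^2=O_P(\sqrt d)$. Lemma 1 gives the matching lower bound. ∎

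## 6. Conclusions and Further Work

In the model studied here, the information in a neighbor graph is governed by the ratio of $k$ to $d$. Well below the dimension, an edge count extracts all the evidence of drift that the graph and its edge lengths contain. Its weakness is then a property of the data model, and no better statistic can repair it. Above the dimension, the unweighted graph is as good as the raw data in the minimax sense. The choice of $k$ raised in [16] should therefore take the dimension into account.

The results are asymptotic and concern mean drift in isotropic Gaussian data with cosine neighbors. They do not cover Euclidean neighbors of unscaled data, where a few instances have very large in-degree and the degree bound of Lemma 2 fails. Further work should address that case, as well as changes of covariance and drifts confined to small regions. The exact position of the transition, between $k=d/\log^5n$ and $k=d$, also remains open.
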